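# The second descent of the EBIC in interactive linear models with high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Along a path of growing models, the extended BIC (EBIC) typically falls, rises and then falls again. He and Chen (2016) therefore advised against models whose size is close to the sample size $n$. We determine where this second descent occurs when there are $p=n^{a+o(1)}$ covariates, $a>1$, and all pairwise interactions are candidates. The EBIC is selection consistent over all models of size at most $tn$ if $t$ is below an explicit constant $t^*$, and for normal covariates it fails above $t^*$. At the recommended tuning, $t^*=1/(8a^2-4a+1)<1/5$. We also derive the limiting EBIC curve along the sequential selection path. It turns downward exactly at $t^*n$, where exhaustive search breaks down, and it passes below the value of the true model before $2t^*n$. As a by-product, we obtain the exact exponents at which orthogonal matching pursuit and best subset selection fit noise with a number of features proportional to $n$.

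**Keywords** High-dimensional data · EBIC · Interactive model · Model size · Orthogonal matching pursuit · Selection consistency

## 1 Introduction

When features outnumber observations, a selection criterion cannot be minimized over all models. A model with $n$ features can interpolate the response, and a criterion based on the logarithm of the residual sum of squares then equals $-\infty$. The user must set a largest admissible model size. The choice is especially pressing for interactive models, in which $p$ covariates generate about $p^2/2$ features.

The consistency theory of the EBIC takes this size to be small. It is bounded in Chen and Chen (2008). It is a constant multiple of the true size in Luo and Chen (2013) and in He and Chen (2016), who introduced the EBIC for interactive models. For a related criterion, Wang et al. (2013) allowed a growing size of smaller order than $n$. Kim et al. (2012) studied criteria in which the error variance is a known or separately estimated constant. Baraud et al. (2009) gave risk bounds with unknown variance. In complete variable selection, their analysis of the classical criteria reaches sizes of order $n/\ln^2n$, and they constructed other penalties that apply to larger models.

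He and Chen (2016, Sect. 2) observed that the EBIC along a selection path eventually decreases for a second time, and they associated this with sizes close to $n$. We ask where the second descent begins, where it starts to produce wrong selections, and whether the answers depend on how the models are searched. To our knowledge, these questions have not been studied.

The answers depend on how well many selected features can fit pure noise. Akçakaya and Tarokh (2008) gave a lower bound on the residual that is valid for any dictionary. Gamarnik and Zadik (2017) treated binary coefficients and independent normal columns by a second moment method. For a number of independent normal columns proportional to $n$, Nakanishi-Ohno et al. (2016) computed the best residual by the non-rigorous replica method, and found numerically that orthogonal matching pursuit (OMP) falls short of it. Sharp analyses of OMP, such as Fletcher and Rangan (2012), concern the recovery of the true support. Here the path must be followed far beyond that point, and the columns are dependent products.

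In Sect. 2, we determine the range of model sizes over which the EBIC is selection consistent. In Sect. 3, we derive its limiting curve along the sequential procedure. Section 4 gives numerical values of the limits. All proofs are in the appendix.

## 2 EBIC for large interactive models and its selection consistency

Consider the model
$$
y_i=\beta_0+\sum_{j=1}^p\beta_jx_{ij}+\sum_{j<k}\theta_{jk}x_{ij}x_{ik}+\epsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
where the errors are i.i.d. $N(0,\sigma^2)$ and independent of $X=(x_{ij})$. There are $N_{\rm M}=p$ main-effect features and $N_{\rm I}=p(p-1)/2$ interaction features. The symbol $\bullet$ stands for either type. A feature $f$ has column $\boldsymbol z_f$ and a non-random coefficient $\xi_f$.

A model is a set $s=s_{\rm M}\cup s_{\rm I}$ of features, with size $\nu(s)$ and design matrix $Z(s)$. The true model is $s_0=\{f:\xi_f\ne0\}$, and $p_0=\nu(s_0)$. Let $H(s)$ be the projection onto the span of $\mathbf 1$ and the columns of $Z(s)$, and let $R(s)=\|[I-H(s)]\boldsymbol y\|^2$. The criterion of He and Chen (2016) is
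$$
{\rm EBIC}(s)=n\ln\frac{R(s)}n+{\rm pen}(s),\qquad
{\rm pen}(s)=\nu(s)\ln n+2\sum_\bullet\gamma_\bullet\ln\binom{N_\bullet}{\nu(s_\bullet)}. \tag{2}
$$
Write $\Delta(s)={\rm EBIC}(s)-{\rm EBIC}(s_0)$. Throughout, we assume that
$$
\ln p/\ln n\to a\in(1,\infty). \tag{3}
$$
The parameters $\gamma_\bullet\ge0$ may be convergent sequences, in which case their limits are used in the formulas below. Put
$$
a_{\rm M}=a,\quad a_{\rm I}=2a,\quad \ell_\bullet=a_\bullet-1,\quad c_\bullet=1+2\gamma_\bullet\ell_\bullet,\quad D_\bullet(t)=c_\bullet-\frac{2\ell_\bullet}{1-t}. \tag{4}
$$
The decreasing function $D_\bullet$ vanishes at $t_\bullet=1-2\ell_\bullet/c_\bullet$. Define $t^*=\min(t_{\rm M},t_{\rm I})$.

**Theorem 1** *Let $X$ be fixed and $\boldsymbol\mu=E\boldsymbol y$. Suppose that $p_0\le n^{o(1)}$ and that, unless $p_0=0$,*
$$
\min\left\{\frac{\|[I-H(s)]\boldsymbol\mu\|^2}{\sigma^2p_0\ln p}:\ s_0\not\subset s,\ \nu(s)\le rp_0\right\}\to\infty\quad\text{for every fixed } r>1. \tag{5}
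$$
*Let $\gamma_\bullet>1-1/(2a_\bullet)$ for both types. Then $t^*>0$ and, for every $t\in(0,t^*)$,*
$$
P\Big(\min_{s\ne s_0,\ \nu(s)\le tn}{\rm EBIC}(s)>{\rm EBIC}(s_0)\Big)\to1 .
$$

**Theorem 2** *Let the $x_{ij}$ be i.i.d. $N(0,1)$ and $p_0=o(n)$. For all $\gamma_{\rm M},\gamma_{\rm I}\ge0$ and $t\in(0,1)$,*
$$
\min_{\nu(s)=\lfloor tn\rfloor}\frac{\Delta(s)}{n\ln n}\to t\,\min\{D_{\rm M}(t),D_{\rm I}(t)\}\quad\text{in probability.}
$$
*In particular, if $t>t^*$, the probability that $s_0$ minimizes the EBIC over $\nu(s)\le tn$ tends to zero, however large the true effects are.*

We close the section with some remarks.

Condition (5) is the identifiability condition of He and Chen (2016), imposed for every fixed $r$. It involves only models of size $O(p_0)$. Thus the competing models are extended from size $O(p_0)$ to size $tn$ with no assumption on the large ones. For normal covariates, (5) holds with probability tending to one if $n\min_{f\in s_0}\xi_f^2/(\sigma^2p_0\ln n)\to\infty$, by (14) below. Both theorems then apply, so $t^*$ is a sharp threshold.

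He and Chen recommended the boundary values
$$
\gamma_{\rm M}=1-\frac{\ln n}{2\ln p},\qquad \gamma_{\rm I}=1-\frac{\ln n}{4\ln p}. \tag{6}
$$
For these, $c_\bullet=2\ell_\bullet+1/a_\bullet$, and
$$
t_{\rm M}=\frac1{2a^2-2a+1},\qquad t^*=t_{\rm I}=\frac1{8a^2-4a+1}. \tag{7}
$$
If only main effects are candidates, the same proofs give the threshold $t_{\rm M}$. Admitting interactions therefore shrinks the safe range by a factor of more than four, in spite of their heavier penalty. Even $\gamma_{\rm M}=\gamma_{\rm I}=1$ gives only $t^*=1/(4a-1)$.

The descent can be removed. If ${\rm pen}(s)$ is multiplied by $n/\{n-\nu(s)\}$, Theorem 1 holds for every $t<1$. This factor resembles the correction of the AIC by Hurvich and Tsai (1989).

## 3 The second descent along the sequential procedure

We consider two procedures. Both start from the empty model, add one feature at each step and refit by least squares.

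- **OMP** adds the feature with the largest absolute sample correlation with the current residual.
- **The sequential interactive procedure (SIP)** of He and Chen (2016) finds the most correlated feature of each type. Of these two, it adds the one giving the smaller EBIC, with tuning (6).

SIP ordinarily stops at the first increase of the EBIC. To examine the whole curve, we let both procedures run on. Denote by $S_k$ the model after $p_0+k$ steps, and put
$$
F(t)=\int_0^tD_{\rm I}(x)\,dx=c_{\rm I}t+2\ell_{\rm I}\ln(1-t). \tag{8}
$$

**Theorem 3** *Let the $x_{ij}$ be i.i.d. $N(0,1)$. Assume that $p_0\le n^{1/4}$ and that, unless $p_0=0$, $n\min_{f\in s_0}\xi_f^2/(\sigma^2\ln n)\to\infty$. Consider either*

*(i) OMP, with any $\gamma_{\rm M},\gamma_{\rm I}\ge0$ and $0<t<1$; or*

*(ii) SIP, with $0<t<(2a-1)^{-2}$.*

*Then the first $p_0$ steps select $s_0$ with probability tending to one, $S_{\lfloor tn\rfloor}$ contains $o_p(n)$ main effects, and*
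$$
\max_{0\le k\le tn}\left|\frac{\Delta(S_k)}{n\ln n}-F(k/n)\right|\to0\quad\text{in probability.}
$$

Under (6), $F$ is strictly concave, has its maximum at $t^*$, and has one positive zero $t^\circ$. This zero solves
$$
-\frac{\ln(1-t^\circ)}{t^\circ}=\frac1{1-t^*}.
$$
The inequality $-\ln(1-t)>2t/(2-t)$ gives $t^*<t^\circ<2t^*<(2a-1)^{-2}$. Hence part (ii) covers both the turning point and the crossing point. We do not determine the curve of SIP beyond $(2a-1)^{-2}$.

Under (6), the limit in Theorem 2 equals $tF'(t)$. Consequently, the sequential curve turns downward at precisely the size at which exhaustive search becomes inconsistent. Between $t^*n$ and $t^\circ n$ there are models with a much smaller EBIC than $s_0$, but the path does not find them. Just beyond $t^\circ n$, the path itself beats $s_0$.

The gap between the two searches is seen directly in the residuals. Taking $\gamma_{\rm M}=\gamma_{\rm I}=0$ in Theorems 2 and 3(i), we obtain, for every $t\in(0,1)$,
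$$
\frac{R(S_{\lfloor tn\rfloor})}{R(s_0)}=\Big(\frac n{p^2}\Big)^{2\ln\frac1{1-t}+o_p(1)},\qquad
\min_{\nu(s)=\lfloor tn\rfloor}\frac{R(s)}{R(s_0)}=\Big(\frac n{p^2}\Big)^{\frac{2t}{1-t}+o_p(1)}. \tag{9}
$$

The proof of Theorem 3 avoids conditioning on the past of the procedure. Two uniform properties of the product design bound a weighted sum of its gains from below. A counting argument bounds the same sum from above for all paths at once, and the two bounds agree.

## 4 Numerical values

Table 1 evaluates the limits under (6). For reference, the simulation settings of He and Chen (2016) have $\ln p/\ln n$ between 1.01 and 1.25.

**Table 1** Critical model sizes as fractions of $n$

| $a$ | Threshold with main effects only, $t_{\rm M}$ | Threshold and turning point, $t^*$ | Crossing point, $t^\circ$ |
|---|---|---|---|
| $\downarrow1$ | 1.000 | 0.200 | 0.371 |
| 1.25 | 0.615 | 0.118 | 0.226 |
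| 1.5 | 0.400 | 0.077 | 0.150 |
| 2 | 0.200 | 0.040 | 0.079 |

These are limiting values, not simulation results. The proofs discard terms that vanish only logarithmically, so the values at moderate $n$ may differ considerably.

## Appendix: Proofs

Take $\sigma=1$ and write $L=\ln n$. We abbreviate "with probability tending to one" to w.h.p. Positive constants $C,c$ may depend on the fixed parameters. All $o(\cdot)$ terms are uniform over the models and steps concerned. The bounds $(N/j)^j\le\binom Nj\le(eN/j)^j$ give
$$
\ln\binom{N_\bullet}j=j\ln(N_\bullet/k)+O(k),\qquad 0\le j\le k,\quad 1\le k\le n. \tag{10}
$$

### A.1 Proof of Theorem 1

A *chain* is a sequence $s_0=S_0\subset S_1\subset\dots\subset S_k$ that adds one feature at a time. Its *gains* are $G_j=n\ln\{R(S_j)/R(S_{j+1})\}\ge0$. Let $k_\bullet$ be the number of added features of type $\bullet$. The next lemma rests on the beta law of residual ratios, which Kallummil and Kalyani (2018) used for single steps of OMP.

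**Lemma 1** *Let $t<1$ and $p_0=o(n)$. For any design, w.h.p. every chain of length $1\le k\le tn$ satisfies*
$$
\sum_{j<k}(1-j/n)G_j\le2\sum_\bullet k_\bullet\ln(N_\bullet/k)+o(kL). \tag{11}
$$

*Proof* Cut the chain at $0=j_0<\dots<j_h=k$ into blocks of length $\lceil n/L\rceil$, the last possibly shorter. Then $h\le L$. Fix $S_{j_1},\dots,S_{j_h}$. By orthogonal decomposition of $\boldsymbol\epsilon$, the ratios $B_i=R(S_{j_i})/R(S_{j_{i-1}})$ are independent ${\rm Beta}(A_i,d_i/2)$ variables. Here $2A_i=n-{\rm rank}\,H(S_{j_i})$, and $d_i\le j_i-j_{i-1}$ is the increase in rank, with $B_i=1$ if $d_i=0$.

Since $B_i$ is stochastically larger than a ${\rm Beta}(A_i,d_i)$ variable,
$$
EB_i^{-(1-1/L)A_i}\le\prod_{m=0}^{d_i-1}\frac{A_i+m}{A_i/L+m}\le L^{d_i}.
$$
Given $(k_{\rm M},k_{\rm I})$, there are at most $L^k\prod_\bullet\binom{N_\bullet}{k_\bullet}$ choices of $S_{j_1},\dots,S_{j_h}$. By Markov's inequality, outside an event of probability at most $\sum_{k\ge1}(k+1)L^{-k}=o(1)$, all chains satisfy
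$$
(1-1/L)\sum_iA_i\ln(1/B_i)\le\sum_\bullet\ln\binom{N_\bullet}{k_\bullet}+3k\ln L .
$$
Within block $i$ we have $n-j\le(1+o(1))2A_i$. Now apply (10). □

Let $\nu(s)\le tn$ and $k=\nu(s\setminus s_0)\ge1$, and put $b=\ln k/L$. We have $R(s)\ge R(s\cup s_0)$, ${\rm pen}(s)\ge{\rm pen}(s\setminus s_0)$ and ${\rm pen}(s_0)\le Cp_0L$. Lemma 1, applied to a chain ending at $s\cup s_0$, yields
$$
\Delta(s)\ge L\sum_\bullet k_\bullet\Big\{1+2\Big(\gamma_\bullet-\frac n{n-k}\Big)(a_\bullet-b)\Big\}-o(kL)-Cp_0L. \tag{12}
$$

*Proof of Theorem 1* Put $g_\bullet=\min\{1,1-2(1-\gamma_\bullet)a_\bullet\}>0$. Then $D_\bullet(0)\ge g_\bullet$, so $t^*>0$.

If $k\le n/L$, the braces in (12) are at least $g_\bullet-o(1)$. If $k>n/L$, then $b=1-o(1)$ and the braces are at least $D_\bullet(t)-o(1)$. Thus $\Delta(s)\ge(ck-Cp_0)L$. This is positive whenever $\nu(s)>rp_0$, for a sufficiently large constant $r$.

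Models with $\nu(s)\le rp_0$ are handled by the usual argument. If $s\supsetneq s_0$, the penalty increases by $\sum k_\bullet(1+2\gamma_\bullet a_\bullet-o(1))L$, because $p_0\le n^{o(1)}$. By Lemma 1 the total gain is at most $\sum k_\bullet(2a_\bullet+o(1))L$, which is smaller.

If $s_0\not\subset s$, put $d=\|[I-H(s)]\boldsymbol\mu\|$. Normal and chi-square tail bounds over the $e^{O(p_0L)}$ such models give, w.h.p.,
$$
R(s)-R(s_0)\ge d^2+2\boldsymbol\mu^\top[I-H(s)]\boldsymbol\epsilon-\|H(s)\boldsymbol\epsilon\|^2\ge d^2-Cd\sqrt{p_0L}-Cp_0L\ge d^2/2 .
$$
Since $R(s_0)\le2n$ w.h.p., we get $\Delta(s)\ge c\min(d^2,n)-Cp_0L>0$. □

If the penalty is multiplied by $n/\{n-\nu(s)\}$, the braces in (12) become $\frac n{n-k}\{1-2(1-\gamma_\bullet)(a_\bullet-b)\}\ge g_\bullet$. The rest of the proof is unchanged, which proves the last remark of Sect. 2.

### A.2 Proof of Theorem 2

We use Theorem 1.6 of Frankston et al. (2021). A non-empty family $\mathcal H$ of $m$-subsets of a $Q$-element set is *$\kappa$-spread* if every set $S$ lies in at most $\kappa^{-|S|}|\mathcal H|$ of its members. The theorem gives a universal constant $K$ such that, for any such family, a uniformly random subset of size $KQ\kappa^{-1}\ln m$ contains a member with probability tending to one as $m\to\infty$.

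**Lemma 2** *Fix $\eta>0$ and let $m=\lfloor\eta n\rfloor$. Let $A\subset\{\boldsymbol v\in\mathbb R^n:\|\boldsymbol v\|\le5\sqrt n\}$ be a Borel set of volume at least $e^{-o(nL)}$. Among $\lfloor p/3\rfloor$ independent $N(0,I_n)$ vectors, there are w.h.p. $m$ whose sum belongs to $\sqrt m\,A$.*

*Proof* Let $\boldsymbol g_1,\dots,\boldsymbol g_m$ be independent $N(0,I_n)$ vectors and $\boldsymbol v=m^{-1/2}\sum\boldsymbol g_l$. Consider the symmetric event
$$
\mathcal E=\{\boldsymbol v\in A,\ \ \boldsymbol v^\top\boldsymbol g_l/\sqrt m\le L^{2/3}\text{ for all }l\}.
$$
Given $\boldsymbol v\in A$, each $\boldsymbol v^\top\boldsymbol g_l/\sqrt m$ is normal with bounded mean and variance. Hence $P(\mathcal E)\ge P(\boldsymbol v\in A)/2\ge e^{-o(nL)}$. We claim that
$$
P(\mathcal E\mid\boldsymbol g_1,\dots,\boldsymbol g_j)\le e^{o(jL)}P(\mathcal E),\qquad1\le j\le m. \tag{13}
$$
For $j>m/2$, this follows from the lower bound on $P(\mathcal E)$. For $j\le m/2$, put $\rho=j/m$ and $\boldsymbol x=m^{-1/2}\sum_{l\le j}\boldsymbol g_l$. The ratio of the conditional to the unconditional density of $\boldsymbol v$ is
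$$
(1-\rho)^{-n/2}\exp\Big\{\frac{\|\boldsymbol v\|^2}2-\frac{\|\boldsymbol v-\boldsymbol x\|^2}{2(1-\rho)}\Big\}\le\exp(\rho n+\boldsymbol v^\top\boldsymbol x).
$$
On $\mathcal E$ we have $\boldsymbol v^\top\boldsymbol x\le jL^{2/3}$, and (13) follows.

Now fix $n$ and draw $Q$ independent normal vectors. Let $\mathcal H$ consist of the $m$-subsets that satisfy $\mathcal E$. Given the vectors in a set $S$ with $0\le|S|<m$, the proportion of its $m$-supersets in $\mathcal H$ is a bounded U-statistic. By the inequality of Hoeffding (1963) and a union bound over polynomially many sets $S$, all these proportions are within $P(\mathcal E)/2$ of their conditional means, with probability tending to one as $Q\to\infty$.

On this event, (13) shows that a set of size $j\ge1$ lies in a fraction at most $(m/Q)^je^{o(jL)}$ of $\mathcal H$. So $\mathcal H$ is $Qn^{-1-o(1)}$-spread. Since $a>1$, a uniformly chosen subset of size $\lfloor p/3\rfloor$ contains a member w.h.p. Such a subset is an independent normal sample. Let $Q\to\infty$ and then $n\to\infty$. □

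*Proof of Theorem 2* The lower bound follows from (12). For the upper bound, fix a type $\bullet$ and $0<t'<t$, and put
$$
k=\lfloor t'n\rfloor,\qquad\delta=n^{-\ell_\bullet t'/(1-t')}.
$$
Take three disjoint groups of $\lfloor p/3\rfloor$ covariates. For type M, let $\mathcal D$ be the main effects of the first group. For type I, let $\mathcal D$ be the products between the first and second groups. Then $\nu(\mathcal D)=n^{a_\bullet+o(1)}$.

Let $\mathcal N$ be the set of vectors of norm at most $3\sqrt n$ that lie within $2\delta\sqrt n$ of the span of some $k$ features of $\mathcal D$. We first show that ${\rm vol}(\mathcal N)\ge e^{-o(nL)}$ w.h.p.

Let $\boldsymbol\alpha$ have a uniformly random support of size $k$ in $\mathcal D$, with independent non-zero entries uniform on $[k^{-1/2},2k^{-1/2}]$. Let $\varphi$ be the density, given $X$, of $Z(\mathcal D)\boldsymbol\alpha+\delta\boldsymbol g$, where $\boldsymbol g\sim N(0,I_n)$ is independent of everything else. Given $\boldsymbol\alpha$, the entries of $Z(\mathcal D)\boldsymbol\alpha$ are i.i.d., with second moment at most 4 and bounded fourth moment. Hence $\int_{\mathcal N}\varphi\to1$ in probability. Since ${\rm vol}(\mathcal N)\ge(\int_{\mathcal N}\varphi)^2/\int\varphi^2$, it suffices to prove that $E\int\varphi^2\le e^{o(nL)}$.

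Let $\boldsymbol\alpha'$ be an independent copy of $\boldsymbol\alpha$ and $d=\|\boldsymbol\alpha-\boldsymbol\alpha'\|\le4$. Then $E\int\varphi^2$ is the expected $N(0,2\delta^2I_n)$ density at $Z(\mathcal D)(\boldsymbol\alpha-\boldsymbol\alpha')$. Given $\boldsymbol\alpha$ and $\boldsymbol\alpha'$, this expectation factors over the rows.

For type M, each factor is at most $(2\delta^2+d^2)^{-1/2}$. For type I, the entry is normal given the first group. Its variance has the form $\sum\lambda_ig_i^2$, with standard normal $g_i$, $\lambda_i\ge0$ and $\sum\lambda_i=d^2$. By convexity, the factor is at most $E(2\delta^2+d^2g_1^2)^{-1/2}\le CL/\max(\delta,d)$. In both cases,
$$
E\int\varphi^2\le(CL)^n\,E\max(\delta,d)^{-n}.
$$

Put $k'=\lceil k-k/L\rceil$. If the supports share fewer than $k'$ features, then $d^2\ge1/L$. They share at least $k'$ features with probability at most
$$
2^k\{k/\nu(\mathcal D)\}^{k'}=n^{-\ell_\bullet t'n}e^{o(nL)}.
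$$
Given such supports, the volume of a $k'$-dimensional ball gives $P(d\le x)\le(Cx)^{k'}$. Summing over $x=2^i\delta$ bounds the conditional mean of $\max(\delta,d)^{-n}$ by $e^{O(n)}\delta^{k'-n}=n^{\ell_\bullet t'n}e^{o(nL)}$. This proves the volume bound.

W.h.p. $\|\boldsymbol\epsilon\|\le2\sqrt n$. The set $A=\boldsymbol\epsilon-\mathcal N$ is independent of the third group, to which we apply Lemma 2 with $\eta=(t-t')/2$. We obtain $k$ features of $\mathcal D$ and $\lfloor\eta n\rfloor$ main effects whose span is within $2\delta\sqrt n$ of $\boldsymbol\epsilon$. Add $s_0$, and then arbitrary features, to reach a model $s$ of size $\lfloor tn\rfloor$. Then $R(s)\le4\delta^2n$, whereas $R(s_0)=n(1+o_p(1))$. By (10),
$$
\frac{\Delta(s)}{nL}\le t'D_\bullet(t')+(c_{\rm M}+c_{\rm I})(t-t')+o_p(1).
$$
Let $t'\uparrow t$. □

### A.3 Two properties of the product design

From now on, the covariates are i.i.d. $N(0,1)$. W.h.p. all of them lie in $[-B,B]$, where $B=C\sqrt L$. We use two standard results.

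1. A $K$-Lipschitz function of independent standard normal variables deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2K^2)}$.
2. Let an $n\times N$ matrix have i.i.d. rows, with identity second moment matrix and entries bounded by $K$. If $0<\delta<1$ and $n\ge CK^2\delta^{-2}k\ln^4N$, then, with probability at least $1-N^{-\ln^3N}$, every submatrix $U$ of $k$ columns satisfies $\|U^\top U/n-I\|\le\delta$. See Foucart and Rauhut (2013, Theorem 12.31).

Apply the second result to the constant and to the features formed from the covariates clipped at $\pm B$. These are orthogonal, with second moments $1-O(1/n)$. Thus w.h.p. every matrix $U$ made of $k\le n/L^7$ of the columns $\mathbf 1,\boldsymbol z_f$ satisfies
$$
\|U^\top U/n-I\|\le CL^3\sqrt{k/n}. \tag{14}
$$

For independent columns, bounds of the following kind go back to Gluskin (1989). We need the exact constant for products.

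**Lemma 3** *W.h.p., for every unit vector $\boldsymbol v$ there is an interaction $f$ with $(\boldsymbol z_f^\top\boldsymbol v)^2\ge(2\ell_{\rm I}-o(1))L$.*

*Proof* Fix a small $\eta>0$ and put $u=\{2(\ell_{\rm I}-8\eta)L\}^{1/2}$. It suffices to obtain $\boldsymbol z_f^\top\boldsymbol v\ge u-O(1)$.

*Grouping the rows.* Round the entries of $\boldsymbol v$ toward zero to multiples of $n^{-2}$. This changes each $\boldsymbol z_f^\top\boldsymbol v$ by $o(1)$ and leaves $1-O(1/n)\le\|\boldsymbol v\|^2\le1$. Sort the non-zero entries by decreasing magnitude. Cut the list into consecutive groups such that

- magnitudes within a group differ by a factor of at most $n^\eta$;
- each group is a singleton or has sum of squares at most $1/(10a)$.

Cutting first by magnitude and then greedily by sum of squares gives at most $J=J(a,\eta)$ groups. Let $\boldsymbol v^l$ be the restriction of $\boldsymbol v$ to group $l$, and let $w_l=\|\boldsymbol v^l\|^2$.

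Say that $f$ *passes* stage $l$ if $\boldsymbol z_f^\top\boldsymbol v^l\ge w_lu$. Given covariate $j$, an interaction involving $j$ passes with probability $\bar\Phi(w_lu/\sigma_j)$. Here $\bar\Phi$ is the normal tail and $\sigma_j^2=\sum_i(v_i^l)^2x_{ij}^2$. Put $\theta=\bar\Phi(\sqrt u)=n^{-o(1)}$. There is a number $\rho_l$ such that
$$
P\{\bar\Phi(w_lu/\sigma_j)\ge\rho_l\}\ge\theta,\qquad\rho_l\ge n^{-o(1)}e^{-w_lu^2/2},\qquad\rho_l\ge n^{-1/4}.
$$
For a singleton, take $\rho_l=\theta$ and use the event $|x_{ij}|\ge\sqrt u$. For another group, take $\rho_l=\bar\Phi(u\sqrt{w_l/(1-1/L)})$. Since $E\sigma_j^4\le3w_l^2$, the Paley–Zygmund inequality gives $P\{\sigma_j^2\ge(1-1/L)w_l\}\ge1/(3L^2)\ge\theta$.

*The induction.* Take $h=\lceil n^{3\eta}\rceil$ disjoint blocks of $\lfloor p/h\rfloor$ covariates. Regard the interactions within a block as the edges of a graph. Each block has $e_0=n^{2a-6\eta+o(1)}$ edges. Define $e_l=\lfloor\theta^2\rho_le_{l-1}/16\rfloor$. Since $\sum w_l\le1$, all $e_l\ge n^{1+2\eta-o(1)}\ge n$.

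Stage $l$ *succeeds* if at least a fraction $\theta/8$ of the currently retained blocks each contain $e_l$ retained edges with $\boldsymbol z_f^\top\boldsymbol v^l\ge w_lu-1$. We then retain those blocks and exactly $e_l$ such edges in each, chosen by a fixed rule. The choice depends only on $\boldsymbol v^1,\dots,\boldsymbol v^l$ and the corresponding rows of $X$. If all stages succeed, a surviving edge has $\boldsymbol z_f^\top\boldsymbol v\ge u\sum w_l-J$, as required.

Condition on the rows of the first $l-1$ groups, and suppose that those stages succeeded. Then $h'\ge n^{3\eta-o(1)}$ blocks are retained.

*One block.* Call a vertex a hub if its degree in the retained graph exceeds $e_{l-1}n^{-1/3}$. There are at most $2n^{1/3}$ hubs. Discard the edges between hubs, which leaves at least $e_{l-1}/2$ edges.

For each remaining edge, the conditional probability of passing, given the hubs, is at least $\theta\rho_l$ with probability at least $\theta$. So, with probability at least $\theta/2$, this holds for at least a fraction $\theta/2$ of these edges. The number of passing edges then has conditional mean $\mu\ge\theta^2\rho_le_{l-1}/4$. Its conditional variance is at most $2e_{l-1}n^{-1/3}\mu=o(\mu^2)$, because edges without a common non-hub vertex are independent. Hence at least $2e_l$ edges pass with probability at least $\theta/4$.

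*All blocks.* Let $\psi$ be a smooth function with values in $[0,1]$ and $|\psi'|\le2$, equal to 0 up to $w_lu-1$ and to 1 from $w_lu$ onward. For each retained block, put
$$
\chi=\max_T\frac1{2e_l}\sum_{f\in T}\psi(\boldsymbol z_f^\top\boldsymbol v^l),
$$
where $T$ ranges over the sets of $2e_l$ retained edges of the block. Let $Y$ be the sum of $(2\chi-1)_+$ over the blocks. Then $EY\ge\theta h'/4$, and the stage succeeds if $Y\ge\theta h'/8$.

Let $\mathcal C$ be the convex set of matrices in which, for every $d$, any $d$ columns have squared operator norm at most $CL(n+d)$. The usual norm bound for normal matrices and a union bound give $P(X\notin\mathcal C)\le1/n$. The property is inherited by any subset of the rows.

Let $b$ be the largest magnitude in $\boldsymbol v^l$, and let $d_j$ be the degree of vertex $j$ in $T$. On $\mathcal C$, the gradient of the average over $T$ has squared norm at most
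$$
Ce_l^{-2}\,b^2L\sum_j(n+d_j)d_j\le Cb^2L,
$$
since $\sum d_j=4e_l$, $d_j\le2e_l$ and $n\le e_l$. The blocks use disjoint columns. So $Y$, as a function of the rows of group $l$, is $Cb\sqrt{Lh'}$-Lipschitz on $\mathcal C$.

Extend $Y$ from $\mathcal C$ with the same Lipschitz constant and with values in $[0,h']$. The mean changes by at most $h'/n$. By concentration,
$$
P(\text{stage }l\text{ fails},\ X\in\mathcal C)\le2\exp\{-c\theta^2h'/(b^2L)\}\le\exp(-n^{3\eta-o(1)}b^{-2}).
$$

*Union bound.* All non-zero entries of $\boldsymbol v^1,\dots,\boldsymbol v^l$ have magnitude at least $bn^{-\eta}$, so there are at most $n^{2\eta}b^{-2}$ of them. For given $l$ and $b$, there are therefore at most $\exp(CLn^{2\eta}b^{-2})$ such sequences. Summing over these, over $l\le J$ and over the $n^2$ values of $b$ completes the proof. □

**Lemma 4** *Let $t<1$. W.h.p., every set $T$ of $k\le tn$ features satisfies*
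$$
\det\{Z(T)^\top Z(T)\}\le e^{o(n)}\prod_{j=0}^{k-1}(n-j).
$$

*Proof* Clip the covariates at $\pm B$, which w.h.p. changes nothing. Regard $T$ as a graph, in which a main effect is an edge to an extra vertex representing the constant 1. Let $W$ consist of this vertex and of all vertices of degree above $n^{2/3}$. Then $|W|\le3n^{1/3}$.

The $O(n^{2/3})$ edges within $W$ each multiply the determinant by at most $nB^4$. We may therefore delete them, keeping $W$ fixed. Write $Z$ for the remaining design matrix and $k$ for its number of columns. Put $\tau=k/n$ and
$$
\Lambda(\lambda)=\ln\det(\lambda I+Z^\top Z/n),\qquad\lambda>0.
$$
Condition on the columns $X_W$. By (14), we need only consider values with $\|X_W\|^2\le(1+o(1))n$. All expectations below are conditional.

*Concentration.* The gradient of $\Lambda$ in $Z$ is $2Z(\lambda nI+Z^\top Z)^{-1}$, which has Frobenius norm at most $\lambda^{-1/2}$. The map from the covariates outside $W$ to $Z$ is $\sqrt2Bn^{1/3}$-Lipschitz. Hence
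$$
P\{\Lambda(\lambda)>E\Lambda(\lambda)+n/L\}\le2\exp(-c\lambda n^{4/3}/L^3).
$$
For fixed $\lambda$, this permits a union bound over the $e^{O(nL)}$ sets $T$.

*The mean.* We use a one-sided form of the resolvent argument for the Marchenko–Pastur law. The rows $\boldsymbol\zeta_i$ of $Z$ are independent. Their second moment matrices $\Sigma_i$ are block diagonal. An edge that avoids $W$ forms a scalar block, of value at most 1. The edges joining one outside vertex to a set $W'\subset W$ form a block $\omega\,\boldsymbol x_{iW'}\boldsymbol x_{iW'}^\top$, where $\omega\le1$ is the clipped variance. Thus
$$
\|\Sigma_i\|\le B^2|W|=o(n),\qquad\sum_i\Sigma_i\preceq(1+o(1))nI .
$$

Put $A=\lambda nI+Z^\top Z$, $A_i=A-\boldsymbol\zeta_i\boldsymbol\zeta_i^\top$, $q_i=\boldsymbol\zeta_i^\top A_i^{-1}\boldsymbol\zeta_i$ and $m=E\,{\rm tr}A^{-1}\le1/\lambda$. The matrix $A_i^{-1}-A^{-1}$ has rank at most one and norm at most $1/(\lambda n)$. Therefore
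$$
\frac1n\sum_iEq_i=\frac1n\sum_iE\,{\rm tr}(\Sigma_iA_i^{-1})\le m+o(1).
$$
The identity $k-\lambda n\,{\rm tr}A^{-1}=\sum_iq_i/(1+q_i)$ and Jensen's inequality give $\tau\le\lambda m+m/(1+m)+o(1)$. It follows that $m\ge m_0-o(1)$, uniformly for $\lambda$ bounded away from zero, where $m_0\ge0$ solves $\tau=\lambda m_0+m_0/(1+m_0)$.

Define
$$
\Psi(\lambda)=\ln(1+m_0)-\frac{m_0}{1+m_0}+\tau\ln\Big(\lambda+\frac1{1+m_0}\Big).
$$
Differentiation gives $\Psi'=m_0$. Also $\Psi(\lambda)\ge\tau\ln\lambda$. As $\lambda\downarrow0$, $\Psi(\lambda)\to\int_0^\tau\ln(1-x)\,dx$ uniformly in $\tau\le t$.

We have $(E\Lambda)'=nm$, and concavity of $\ln\det$ gives $E\Lambda(\lambda_1)\le k\ln(\lambda_1+1)+o(n)$. Integrating from $\lambda$ to a fixed $\lambda_1>\lambda$,
$$
E\Lambda(\lambda)/n\le\Psi(\lambda)+\tau\ln(1+1/\lambda_1)+o(1).
$$
Finally, $\ln\det(Z^\top Z)\le kL+\Lambda(\lambda)$ and $kL+n\int_0^\tau\ln(1-x)\,dx\le\sum_{j<k}\ln(n-j)$. Take $\lambda$ arbitrarily small and $\lambda_1$ arbitrarily large. □

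### A.4 Proof of Theorem 3

Let $\boldsymbol v$ be the normalized residual of a model $s$, and let $w=\|[I-H(s)]\boldsymbol z_f\|^2$. The gain from adding $f$ is
$$
-n\ln\{1-(\boldsymbol z_f^\top\boldsymbol v)^2/w\}\ge n(\boldsymbol z_f^\top\boldsymbol v)^2/w. \tag{15}
$$
By (14), $w\le(1+o(1))n$, and all centered columns have squared norm $(1+o(1))n$. Thus the most correlated feature in any collection maximizes $|\boldsymbol z_f^\top\boldsymbol v|$ over that collection up to a factor $1+o(1)$.

Under (6), adding a feature to a model that has $\nu\le n$ features of the same type increases the penalty by
$$
L+2\gamma_\bullet\ln\frac{N_\bullet-\nu}{\nu+1}=2\ln\frac{N_\bullet}{\nu+1}+\frac{\ln(\nu+1)}{a_\bullet}+o(L). \tag{16}
$$
Let $m_k$ be the number of main effects in $S_k\setminus S_0$.

**Lemma 5** *Under the assumptions of Theorem 3, w.h.p. $S_0=s_0$ for both procedures. For SIP and fixed $\eta\in(0,1/2)$, w.h.p. $m_k\le k/2$ for all $n^{1/3}\le k\le n^{1-\eta}$.*

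*Proof* Put $u_f=\boldsymbol z_f^\top\boldsymbol\epsilon/\sqrt n$ and $u_f(s)=\boldsymbol z_f^\top[I-H(s)]\boldsymbol\epsilon/\sqrt n$. W.h.p. all $u_f^2\le CL$, and the same holds for the constant column. We need two further facts.

First, call $f\notin s$ *disturbed* if $|u_f(s)-u_f|>1$. Let $k=\nu(s)+1\le3n^{1-\eta}$. By (14), every set $T$ of at most $k$ features outside $s$ satisfies
$$
\sum_{f\in T}\{u_f(s)-u_f\}^2=\|Z(T)^\top H(s)\boldsymbol\epsilon\|^2/n\le C(L^6k/n)\,kL<k.
$$
So at most $CL^7k^2/n$ features are disturbed. None is disturbed if $\nu(s)\le2n^{1/3}$.

Second, given $X$, the $u_f$ are jointly normal. By (14), their variances are $1+O(n^{-1/3})$ and their correlations are $O(n^{-1/3})$. For $x^2=2(2a-b)L$, with $x>0$ and fixed $b\in(0,2a)$, this gives $P(u_f>x,u_g>x)=(1+o(1))\bar\Phi(x)^2$ for $f\ne g$. By Chebyshev's inequality, w.h.p. $n^{b+o(1)}$ interactions have $u_f>x$. Using arbitrarily fine finite grids of $b$, we conclude that the $i$th largest $u_f^2$ among interactions is at least $2\ln(N_{\rm I}/i)-o(L)$, for all $i\le n$.

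Now let $s\subsetneq s_0$ and $\mu=\sqrt n\max_{f\in s_0\setminus s}|\xi_f|$, so that $\mu^2/L\to\infty$. By (14) and the first fact, uniformly in $f\notin s$,
$$
\boldsymbol z_f^\top[I-H(s)]\boldsymbol y/\sqrt n=\sqrt n\,\xi_f+O(\mu L^3p_0/\sqrt n)+O(\sqrt L)=\sqrt n\,\xi_f+o(\mu).
$$
Moreover, $w=(1+o(1))n$ and $R(s)\le C(n+p_0\mu^2)$. The most correlated feature is therefore true. It removes a fraction $(1+o(1))\mu^2/R(s)$ of $R(s)$, so its gain is of larger order than $L$. A false feature removes a fraction $o(\mu^2/R(s))$, and its gain is negligible in comparison. Penalty increments are $O(L)$. Both procedures thus add a true feature, and induction gives $S_0=s_0$.

For SIP, suppose that $K\le n^{1-\eta}$ is the first $k\ge n^{1/3}$ with $m_k>k/2$. Take $j<K$, and let $\nu$ be the number of interactions in $S_j$. If $j<n^{1/3}$, no feature is disturbed. Otherwise $\nu\ge j/2$, and at most $CL^7j^2/n\le\nu$ features are disturbed.

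Among the $2\nu+1$ interactions with the largest $u_f^2$, one is therefore neither selected nor disturbed. Since $R(S_j)\le(1+o(1))n$, (15) shows that the interaction candidate has gain at least $2\ln\{N_{\rm I}/(\nu+1)\}-o(L)$. SIP takes the better of its two candidates. By (16), each step $j<K$ thus increases the EBIC by at most $\ln K/(2a)+o(L)$, and
$$
\Delta(S_K)\le\frac{K\ln K}{2a}+o(KL).
$$
On the other hand, (12) with tuning (6) gives
$$
\Delta(S_K)\ge\Big(\frac{m_K}a+\frac{K-m_K}{2a}\Big)\ln K-o(KL)\ge\frac{3K\ln K}{4a}-o(KL).
$$
Since $\ln K\ge L/3$, these bounds are contradictory. □

*Proof of Theorem 3* Work on the events of Lemmas 1 and 3–5. Put $V_k=\sum_{j<k}(1-j/n)G_j$. Lemma 1 gives, uniformly in $k\le tn$,
$$
V_k/L\le2\ell_{\rm I}(k-m_k)+2\ell_{\rm M}m_k+o(n). \tag{17}
$$
Let $w_j$ be the value of $w$ for the feature added to $S_j$. By Lemma 3 and (15),
$$
(1-j/n)G_j\ge(2\ell_{\rm I}-o(1))\,L\,\frac{n-j}{w_j} \tag{18}
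$$
at every step of OMP, and at every step at which SIP adds an interaction.

*Case (i).* The product $\prod_{j<k}w_j$ is at most the Gram determinant of the added features. Lemma 4 and the inequality $x\ge1+\ln x$ give $\sum_{j<k}(n-j)/w_j\ge k-o(n)$. Hence $V_k/L\ge2\ell_{\rm I}k-o(n)$. Since $\ell_{\rm M}<\ell_{\rm I}$, comparison with (17) yields
$$
m_k=o(n),\qquad V_k=2\ell_{\rm I}Lk+o(nL),\qquad\text{uniformly in }k\le tn. \tag{19}
$$

*Case (ii).* Let $\mathcal I_k$ be the set of steps $j<k$ that add an interaction. Step $j$ is preceded by $j-m_j$ such steps. Lemma 4, applied to the added interactions alone, gives $\prod_{\mathcal I_k}w_j\le e^{o(n)}\prod_{\mathcal I_k}(n-j+m_j)$. Therefore
$$
\sum_{j\in\mathcal I_k}\frac{n-j}{w_j}\ge k-m_k-\frac1{(1-t)n}\sum_{j<k}m_j-o(n). \tag{20}
$$

Suppose that a step $j\ge n^{1-\eta}$ adds a main effect. By (16), its penalty increment is at least $(c_{\rm M}-o(1))L$. By Lemma 5, $S_j$ contains at least $n^{1-\eta}/3$ interactions, so the increment for the rejected interaction is at most $(c_{\rm I}+2\eta+o(1))L$. By Lemma 3 and (15), the rejected interaction has gain at least $(2\ell_{\rm I}-o(1))L$. Since the main effect was preferred,
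$$
G_j/L\ge c_{\rm M}-c_{\rm I}+2\ell_{\rm I}-2\eta-o(1)=2\ell_{\rm M}+\frac1{2a}-2\eta-o(1).
$$
The condition $t<(2a-1)^{-2}$ is equivalent to $(1-t)\{2\ell_{\rm M}+1/(2a)\}>2\ell_{\rm M}$. For small $\eta$, every such step thus satisfies $(1-j/n)G_j\ge(2\ell_{\rm M}+c)L$ with some $c>0$. The steps before $n^{1-\eta}$ number $o(n)$ and have non-negative gains. Together with (18) and (20), this gives
$$
V_k/L\ge2\ell_{\rm I}(k-m_k)+(2\ell_{\rm M}+c)m_k-\frac Cn\sum_{j<k}m_j-o(n).
$$
By (17), $c\,m_k\le(C/n)\sum_{j<k}m_j+o(n)$ for all $k\le tn$. The discrete Gronwall inequality gives $m_k=o(n)$, and (19) follows again.

In both cases, the weights $(1-j/n)^{-1}$ are monotone and bounded for $j\le tn$. Summation by parts in (19) yields
$$
n\ln\frac{R(s_0)}{R(S_k)}=\sum_{j<k}G_j=-2\ell_{\rm I}\,nL\ln(1-k/n)+o(nL).
$$
By (10) and $m_k=o(n)$, we have ${\rm pen}(S_k)-{\rm pen}(s_0)=c_{\rm I}kL+o(nL)$. Hence $\Delta(S_k)=nL\{F(k/n)+o(1)\}$, uniformly in $k\le tn$. □
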